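\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\diag}{\text{diag}}
\newcommand{\ones}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}


\begin{document}
\title{A Short Proof of a Corrected Biconnectivity Condition in Multi-robot Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a connected undirected network of $n>2$ robots with positive link weights. Zareh, Sabattini, and Secchi stated that a robot is not an articulation point if, after its links are scaled by a small $\epsilon$, the third smallest Laplacian eigenvalue exceeds $\epsilon\sqrt{n}$ times the Euclidean norm of its link weights. This statement is false as printed, for every $n>2$. A norm is miscalculated in its proof, and the correct calculation gives $\sqrt{n+2}$ in place of $\sqrt{n}$. We prove in a few lines that, for every $\epsilon>0$, the factor $\sqrt{m+3}$ is sufficient for a robot with $m$ neighbors. This gives the corrected theorem in full, and the printed one whenever $m\le n-3$. For every other value $m\ge2$ we give a counterexample to the printed statement. We also show that the best factor depending only on $n$ is $n/\sqrt{n-1}$.
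\end{abstract}

\section{Introduction}
A team of robots with no central supervisor relies on its communication network to coordinate. It is desirable that this network stays connected after the loss of any one robot, that is, that its graph is biconnected. The robots can estimate Laplacian eigenvalues by exchanging data with their neighbors \cite{yang,franceschelli}, so spectral tests for this property are of practical interest.

When the whole graph is known, the nodes whose loss disconnects it, called articulation points, can be found by depth-first search \cite{tarjan}. In \cite{ahmadi}, a distributed combinatorial check is given. In \cite{zareh}, Zareh, Sabattini, and Secchi propose a spectral test: a robot weakens its own links, and compares the third smallest eigenvalue of the resulting Laplacian matrix with a threshold. In \cite{enforcing}, the same threshold is used to trigger a controller that enforces biconnectivity. Later works control the size of the component that survives a failure \cite{murayama2020}, or consider line-of-sight communication \cite{murayama2023}.

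The argument in \cite{zareh} has three stages. The Laplacian matrix is first reduced to a non-symmetric matrix. Then, eigenvalue derivatives and power series are used to argue that a family of such matrices has real eigenvalues. Finally, a perturbation theorem for these families \cite{bhatia} is applied. A norm is miscalculated in the last stage, and the resulting statement \cite[Theorem 2]{zareh} is false. We refer throughout to the arXiv version, and we are not aware of an earlier correction or of another proof.

In this paper, we prove a stronger form of the corrected statement, and we need none of the three stages. The proof uses one test vector and the Cauchy--Schwarz inequality. The technique is classical. Bounding eigenvalues by vectors that are constant on the parts of a partition is the basis of quotient interlacing \cite{haemers}, and the step in which we do so can also be read as a special case of Weyl's inequality \cite{horn}. The relation between vertex cuts and small Laplacian eigenvalues goes back to Fiedler \cite{fiedler}, and the effect of deleting one vertex is studied further in \cite{kirkland}. Our contribution is the application to the test of \cite{zareh}, together with its optimal constant and the counterexamples.

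Section \ref{section:prelim} fixes the notation. Section \ref{section:problem} recalls the statement of \cite{zareh} and locates the error. Section \ref{section:main} contains the short proof and its consequences. Section \ref{section:examples} shows where the printed statement fails, and Section \ref{section:conclusions} gives some closing comments.

\section{Preliminaries}\label{section:prelim}
We follow the notation of \cite{zareh}. The network is an undirected graph $\G=(\V,\E)$ on $\V=\{1,\ldots,n\}$, without self loops. The weights $a_{jk}=a_{kj}$ are positive on the edges and zero elsewhere. Node $i$ has neighbor set $\N_i$, number of neighbors $m_i=|\N_i|$, and degree $d_i=\sum_k a_{ik}$. The vector $\tilde a_i\in\R^{n-1}$ lists the weights $a_{ik}$, $k\ne i$. We write $\|\cdot\|$ for the Euclidean norm and $\ones$ for the vector of ones.

The Laplacian matrix $\L=\diag(d_1,\ldots,d_n)-[a_{jk}]$ satisfies
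\begin{equation}\label{eq:form}
x^T\L x=\sum_{j<k}a_{jk}(x_j-x_k)^2 .
\end{equation}
Hence it is positive semidefinite, and its kernel consists of the vectors that are constant on each connected component.

For $\epsilon\ge0$, the perturbed Laplacian $\L^i(\epsilon)$ is the Laplacian obtained when the weight of every edge at $i$ is multiplied by $\epsilon$. Thus
\begin{equation}\label{eq:split}
\L^i(\epsilon)=\L^i(0)+\epsilon S^i,
\end{equation}
where $S^i$ is the $n\times n$ Laplacian of the star formed by the edges at $i$. Deleting node $i$ from $\G$ gives the reduced graph $\G^{R_i}$.

A real symmetric matrix $M$ has eigenvalues $\lambda_1(M)\le\ldots\le\lambda_n(M)$ and corresponding orthonormal eigenvectors $v_1(M),\ldots,v_n(M)$. Expanding a unit vector $x$ in this basis shows that
\begin{equation}\label{eq:rayleigh}
x\perp v_1(M),v_2(M)\ \Longrightarrow\ \lambda_3(M)\le x^TMx .
\end{equation}
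With $\|M\|_F^2=\sum_{j,k}M_{jk}^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|x^TMy|=\Big|\sum_{j,k}M_{jk}x_jy_k\Big|\le\|M\|_F\|x\|\|y\| .
\end{equation}

\section{Problem Statement}\label{section:problem}
From now on, $\G$ is connected and $n>2$.

\begin{definition}
Node $i$ is an \emph{articulation point} when $\G^{R_i}$ is disconnected. The graph $\G$ is \emph{biconnected} when none of its nodes is an articulation point.
\end{definition}

Theorem 2 of \cite{zareh} asserts that $i$ is not an articulation point if, for a small $\epsilon>0$,
\begin{equation}\label{eq:printed}
\lambda_3(\L^i(\epsilon))>\epsilon\sqrt{n}\,\|\tilde a_i\| .
\end{equation}
The path on three nodes with unit weights contradicts this. Its middle node $i$ is an articulation point, and $\L^i(\epsilon)$ has eigenvalues $0,\epsilon,3\epsilon$. The right side of \eqref{eq:printed} is $\sqrt6\,\epsilon$, so \eqref{eq:printed} holds for every $\epsilon>0$.

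The threshold that the argument in \cite{zareh} arrives at is $\epsilon\|\diag(\tilde a_i)+\tilde a_i\ones^T\|_F$, which is evaluated there as $\epsilon\sqrt n\,\|\tilde a_i\|$. However, the row of this matrix associated with node $k$ has one entry $2a_{ik}$ and $n-2$ entries $a_{ik}$. Its squared norm is therefore $(n+2)a_{ik}^2$, and the condition should read
\begin{equation}\label{eq:corrected}
\lambda_3(\L^i(\epsilon))>\epsilon\sqrt{n+2}\,\|\tilde a_i\| .
\end{equation}

\begin{problem}
Prove directly that \eqref{eq:corrected} excludes an articulation point at $i$. Find the best factor in this condition, and the values of $n$ and $m_i$ for which \eqref{eq:printed} is already sufficient.
\end{problem}

\section{Main Contribution}\label{section:main}
An articulation point splits the nodes into three groups, and every edge between different groups carries the factor $\epsilon$. We use this observation as follows.
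\begin{enumerate}[a)]
\item We prove the corrected test, with a factor that depends only on the number of neighbors (Theorem \ref{theorem:main} and Corollary \ref{coro:source}).
\item We refine the last step of the proof to obtain the best factor (Theorem \ref{theorem:sharp}). This is not needed for a).
\item We apply the test to all the nodes to characterize biconnectivity (Corollary \ref{coro:biconn}).
\end{enumerate}

\begin{theorem}\label{theorem:main}
Let $\G$ be a connected undirected graph with $n>2$ nodes and positive edge weights. If, for some $\epsilon>0$,
\begin{equation}\label{eq:main}
\lambda_3(\L^i(\epsilon))>\epsilon\sqrt{m_i+3}\,\|\tilde a_i\| ,
\end{equation}
then $i$ is not an articulation point.
\end{theorem}
\begin{proof}
Suppose that $i$ is an articulation point, and split the other nodes into nonempty sets $\V_1,\V_2$ with no edge between them. The vectors that are constant on each of $\{i\},\V_1,\V_2$ form a space of dimension three. This space therefore contains a unit vector $x$ orthogonal to the first two eigenvectors of $\L^i(\epsilon)$. Since $x$ changes only along edges at $i$, we have $\L^i(0)x=0$, and \eqref{eq:split}--\eqref{eq:cs} give
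\begin{equation}\label{eq:key}
\lambda_3(\L^i(\epsilon))\le\epsilon\,x^TS^ix\le\epsilon\|S^i\|_F .
\end{equation}
The nonzero entries of $S^i$ are $d_i$ and, for each neighbor $k$, the three entries $a_{ik},-a_{ik},-a_{ik}$. Since $d_i^2\le m_i\|\tilde a_i\|^2$ by the Cauchy--Schwarz inequality,
\[
\|S^i\|_F^2=d_i^2+3\|\tilde a_i\|^2\le(m_i+3)\|\tilde a_i\|^2 .
\]
Hence \eqref{eq:key} contradicts \eqref{eq:main}.
\end{proof}

\begin{coro}\label{coro:source}
For $\G$ as in Theorem \ref{theorem:main} and any $\epsilon>0$, a node that satisfies \eqref{eq:corrected} is not an articulation point. If $m_i\le n-3$, the same is true with the printed condition \eqref{eq:printed}.
\end{coro}
\begin{proof}
We always have $m_i+3\le n+2$, and in the second case $m_i+3\le n$.
\end{proof}

This completes the proof of the corrected theorem. The same vector $x$ also gives the best factor, if the last estimate is made with Lagrange's identity
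\begin{equation}\label{eq:lagrange}
\sum_{1\le j<k\le r}(z_j-z_k)^2=r\sum_{k=1}^r z_k^2-\Big(\sum_{k=1}^r z_k\Big)^2 .
\end{equation}

\begin{theorem}\label{theorem:sharp}
Theorem \ref{theorem:main} remains true when the factor $\sqrt{m_i+3}$ is replaced by $(m_i+1)/\sqrt{m_i}$, or by $n/\sqrt{n-1}$.
\end{theorem}
\begin{proof}
Let $i$ be an articulation point, and let $x$ be the unit vector in \eqref{eq:key}. With all indices ranging over $\N_i$, put
\[
y_k=x_k-x_i,\quad u=\sum_k y_k^2,\quad w=\sum_{j<k}(y_j-y_k)^2 .
\]
Applying \eqref{eq:lagrange} to the entries of $x$ on $\{i\}\cup\N_i$ gives $u+w\le m_i+1$. Applying it to the numbers $y_k^2$, and using $(y_j+y_k)^2\le2u$ for $j\ne k$, gives
\begin{align*}
m_i\sum_k y_k^4&=u^2+\sum_{j<k}(y_j-y_k)^2(y_j+y_k)^2\\
&\le u^2+2uw\le(u+w)^2\le(m_i+1)^2 .
\end{align*}
By \eqref{eq:form} and the Cauchy--Schwarz inequality,
\[
x^TS^ix=\sum_k a_{ik}y_k^2\le\frac{m_i+1}{\sqrt{m_i}}\,\|\tilde a_i\| .
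\]
The first inequality in \eqref{eq:key} now proves the first claim. The second follows because $(m+1)/\sqrt m$ is increasing for $m\ge1$, and $m_i\le n-1$.
\end{proof}

Example \ref{example:full} below shows that these factors are optimal. We now pass from one node to the whole network.

\begin{coro}\label{coro:biconn}
A graph $\G$ as in Theorem \ref{theorem:main} is biconnected if and only if each node satisfies \eqref{eq:main} for some $\epsilon>0$.
\end{coro}
\begin{proof}
Sufficiency follows from Theorem \ref{theorem:main}. Conversely, if $\G^{R_i}$ is connected, the kernel of $\L^i(0)$ has dimension two. As $\epsilon\to0$, the left side of \eqref{eq:main} tends to $\lambda_3(\L^i(0))>0$, while the right side tends to zero.
\end{proof}

\begin{remark}
As in \cite[Proposition 2]{zareh}, a node whose neighbors induce a connected subgraph may skip the test, since any path through it can be rerouted among its neighbors.
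\end{remark}

\section{Examples}\label{section:examples}
The first example extends the three-node path to every network size.

\begin{example}\label{example:full}
Let $n>2$ and let all the edges have weight one. Let $\G^{R_i}$ consist of an isolated node $p$ and a complete graph on $n-2$ nodes, and join $i$ to every other node. Then $i$ is an articulation point, $m_i=n-1$, and $\|\tilde a_i\|=\sqrt{n-1}$. The eigenvalues of $\L^i(\epsilon)$ are
\begin{itemize}
\item $0$, for the vector $\ones$;
\item $\epsilon$, for the vector equal to $0$ at $i$, $n-2$ at $p$, and $-1$ elsewhere;
\item $n\epsilon$, for the vector equal to $n-1$ at $i$ and $-1$ elsewhere;
\item $n-2+\epsilon$, repeated $n-3$ times, for the vectors with zero sum supported on the complete graph.
\end{itemize}
For every $0<\epsilon\le1/2$ we have $n\epsilon\le n-2+\epsilon$, and so
\[
\lambda_3(\L^i(\epsilon))=n\epsilon=\epsilon\frac{n}{\sqrt{n-1}}\|\tilde a_i\|>\epsilon\sqrt n\,\|\tilde a_i\| .
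\]
Thus \eqref{eq:printed} accepts an articulation point. Moreover, both thresholds of Theorem \ref{theorem:sharp} are attained. It follows that $n/\sqrt{n-1}$ is the smallest valid factor depending only on $n$. Likewise, for $m_i\ge2$, the factor $(m_i+1)/\sqrt{m_i}$ is the smallest one depending only on $m_i$.
\end{example}

A node with one neighbor is never an articulation point. Apart from this trivial case, the restriction on $m_i$ in Corollary \ref{coro:source} cannot be relaxed.

\begin{prop}\label{prop:range}
Let $m\ge2$ and $m\in\{n-2,n-1\}$. There is a connected weighted graph on $n$ nodes with an articulation point $i$ such that $m_i=m$ and \eqref{eq:printed} holds for all sufficiently small $\epsilon>0$.
\end{prop}
\begin{proof}
Example \ref{example:full} covers $m=n-1$. The case $m=n-2$ is treated in the Appendix.
\end{proof}

\begin{example}
The simulation in \cite{zareh} reports $n=10$, $\epsilon=0.05$, $\|\tilde a_i\|=0.062$, and $\lambda_3(\L^i(\epsilon))=0.034$. With these values the right side of \eqref{eq:corrected} is less than $0.011$, so the node tested there also passes the corrected test.
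\end{example}

\section{Conclusions and Future works}\label{section:conclusions}
The articulation point test of \cite{zareh}, with its constant corrected, follows from one test vector and holds for every $\epsilon>0$. The printed factor $\sqrt n$ is valid for a node with at least two non-neighbors among the other nodes, but it is not valid in general. The factor $(m_i+1)/\sqrt{m_i}$ is always valid, and a robot can compute it without knowing the size of the team. We have assumed exact eigenvalues. How to choose $\epsilon$ when they are only estimated is left for further study.

\section*{Appendix}
We prove Proposition \ref{prop:range} for $m=n-2\ge2$. Nothing in Section \ref{section:main} depends on this construction.

\subsection*{The graph and a test vector}
Put $h=1/(2m)\le1/4$. Let $\G^{R_i}$ consist of a complete graph on a set $T$ of $m-1$ nodes and a separate edge $\{p,q\}$, all with unit weights. Join $i$ to each node of $T$ with weight $1$, and to $p$ with weight $(1-h)^2$. Then $i$ is an articulation point with $m$ neighbors.

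Take the vector equal to $0$ at $i$, $1$ on $T$, and $1-h$ on $\{p,q\}$, and subtract its mean from every entry to obtain $x$. By \eqref{eq:form}, \eqref{eq:lagrange}, and $2mh=1$,
\begin{align*}
x^TS^ix&=m-1+(1-h)^4=\|\tilde a_i\|^2,\\
n\|x\|^2&=m-1+2(1-h)^2+2(m-1)h^2\\
&=m+1-3h .
\end{align*}
Expanding with $n=m+2$ and $2mh=1$, we find
\[
n\|\tilde a_i\|^2-(n\|x\|^2)^2=h+h^2-\tfrac{15}{2}h^3+2h^4,
\]
which is positive because $\tfrac{15}{2}h^2<1$. Hence $\|\tilde a_i\|>\sqrt n\,\|x\|^2$. Setting $\tau=\sqrt n\,\|\tilde a_i\|$, we obtain $x^TS^ix>\tau\|x\|^2$.

\subsection*{The third eigenvalue}
Rescale $x$ to unit length, and put $B=S^i-\tau I$, $\delta=x^TBx>0$, and $C=\|B\|_F$. The kernel $K$ of $\L^i(0)$ has dimension three and contains $x$. Let $g=\lambda_4(\L^i(0))>0$. For $z=tx+v$, with $t\in\R$ and $v\perp K$, \eqref{eq:split} and \eqref{eq:cs} give
\begin{multline*}
z^T\L^i(\epsilon)z-\epsilon\tau\|z\|^2=v^T\L^i(0)v+\epsilon z^TBz\\
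\ge\epsilon\delta t^2-2\epsilon C|t|\|v\|+(g-\epsilon C)\|v\|^2 .
\end{multline*}
If $\epsilon>0$ is so small that $\epsilon C^2<\delta(g-\epsilon C)$, the last expression is positive for every $z\ne0$ of this form. These vectors, together with zero, form a space of dimension $n-2$, so some nonzero $z$ lies in the span of the first three eigenvectors of $\L^i(\epsilon)$. For this $z$,
\[
\lambda_3(\L^i(\epsilon))\ge\frac{z^T\L^i(\epsilon)z}{\|z\|^2}>\epsilon\tau,
\]
which is \eqref{eq:printed}. \hfill$\blacksquare$

\end{document}
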